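# SELF-ERASING CAUSES: RESIDUAL IRREDUCIBILITY AND EXACT STUDENTIZATION IN LOCATION-SCALE NOISE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal discovery in location-scale noise models with hidden variables rests on residual irreducibility: no residual $(x-f)/g$, with $f$ and $g>0$ functions of the other observed variables, may be independent of the noise of $x$. The other variables include the children of $x$, so we ask when children can erase a cause from its own residual. Given one spare variable, this amounts to the existence of an exact randomized Studentized pivot. For polynomial mechanisms with Gaussian noise we give a complete answer, in terms of the real singular points of the complex curve traced by the mechanisms. If there are none, a residual with an exact Student law erases the cause. If all are isolated double points, the cause can be erased, but only by residuals with no finite mean. Otherwise no measurable residual erases it. Three polynomial children with generic coefficients erase their cause under every noise law with all moments finite. In contrast, under Gaussian noise no number of children with generic smooth locations and scales can do so.

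## 1 INTRODUCTION

Functional-model methods for hidden variables classify a pair of variables by asking whether their residuals can be made independent. They were developed for additive noise (Maeda and Shimizu, 2021; Ashman et al., 2023; Pham et al., 2026) and extended to location-scale noise by the LSNM-UV model of Anonymous (2027). That extension assumes *residual irreducibility*, which requires in particular that every residual of a variable depend on the variable's own noise. Ordinary faithfulness is known to be typical (Meek, 1995; Boeken et al., 2024), but no such claim is made for irreducibility. It visibly fails on a linear edge $y=x+\epsilon$, where $x-y$ is independent of $x$. Is that an accident of linearity? *When can a cause be erased from its own residual?*

We answer in four steps. (i) *Reduction.* An erasing residual is an exact $t$-statistic in which the cause is the parameter and its children are the data (Lemma 1). Such a residual makes the residual-independence oracle miss edges and confounders (Corollary 2). (ii) *Classification.* For polynomial mechanisms and Gaussian noise, erasure is decided by how certain greatest common divisors factor over $\mathbb R$ (Theorem 3). (iii) *Generic failure.* Three generic polynomial children erase their cause (Theorem 4), and under uniform noise one monotone child does (Proposition 1). (iv) *Generic validity.* Gaussian children with generic smooth mechanisms never erase their cause, even when all measurable residuals are allowed (Theorem 5).

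The closest earlier work is in exact inference. Gleser and Hwang (1987) and Dufour (1997) rule out Wald-type intervals and pivots when arbitrarily distant parameter values give nearly equal distributions. Wijsman (1958) and Linnik (1968) construct similar tests in exponential families with polynomial constraints, and we borrow Wijsman's use of such constraints as differential operators. Drton (2006) shows how singular points of a curve of normal means affect asymptotics at those points. A similar test treats one null hypothesis, whereas a Studentized pivot must be affine in the parameter and exact at all its values. To our knowledge, the existence criterion and the obstructions located at complex parameter values are new.

## 2 PRELIMINARIES

**Residuals and irreducibility.** In LSNM-UV each vertex of a DAG satisfies

$$v_i=f_i^1(K_i)+g_i^1(K_i)\{f_i^2(Q_i)+g_i^2(Q_i)\epsilon_i\},\qquad g_i^1,g_i^2>0,$$

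where $K_i$ and $Q_i$ are its observed and hidden parents and the noises are independent. For an exclusion set $S\ni i$, the class $\mathcal H_i(S)$ consists of the residuals $(x_i-f)/g$, where $f$ and $g>0$ are functions of the observed variables outside $S$. We allow all Borel functions.

Residual irreducibility (Anonymous, 2027, Assumption 2) has two clauses. Every residual must depend on each noise of $x_i$, of its hidden parents and of their ancestors. It must also depend on the noise of each excluded observed parent. The oracle of that paper reports a *visible non-edge* when some residuals in $\mathcal H_i(\{i,j\})$ and $\mathcal H_j(\{i,j\})$ are independent.

**Definition 2.1 (Erasure).** A residual $h\in\mathcal H_i(\{i\})$ *erases* $x_i$ if it is independent of the vector of noises of $x_i$ and all its ancestors. If such an $h$ exists, $x_i$ is *erasable*.

Erasure always violates irreducibility. At a variable without parents, irreducibility holds if and only if the variable is not erasable.

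**Notation.** We write $\mathbb H$ for the open upper half-plane, $\langle v\rangle=(1+|v|^2)^{1/2}$, and $\hat q(t)=\int e^{ita}q(a)\,da$.

## 3 THE CAUSAL MODEL

Fix an observed variable $x=x_i$ and label its children $x_1,\dots,x_d$. The next two assumptions hold throughout. The rest of the graph is arbitrary, and $x$ may have hidden parents.

**Assumption 1 (Children).** The support of $\epsilon_i$ contains an interval. Each child is observed, has no hidden parent, and satisfies

$$x_c=F_c(K_c\setminus\{x\})+G_c(K_c\setminus\{x\})\,y_c,\qquad y_c=\mu_c(x)+e^{\ell_c(x)}\epsilon_c, \tag{1}$$

with $G_c>0$ and $\mu_c,\ell_c$ continuous.

The form (1) is automatic when $x$ is the only parent of $x_c$. It also holds in causal additive models.

**Assumption 2 (Spare variable).** Some observed $z\neq x$ is neither a child nor an ancestor of $x$, has no hidden parent, and has atomless noise.

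The spare variable only supplies randomization. None of our impossibility results uses it.

### 3.1 Reduction to Studentized pivots

**Definition 3.1 (Pivot).** A *pivot* on $I\subseteq\mathbb R$ is a Markov kernel from $y\in\mathbb R^d$ to $(a,b)\in\mathbb R\times(0,\infty)$ with the following property. When $y_c=\mu_c(\theta)+e^{\ell_c(\theta)}\epsilon_c$, the law of $a+b\theta$ is the same for all $\theta\in I$.

Thus $-a/b$ is a randomized estimator of $\theta$ with standard error $1/b$, and the resulting Wald intervals are exact.

**Lemma 1.** *(a) If the children's noises are Gaussian and $h$ erases $x$, there is a pivot on some interval whose law is that of $h$.*

*(b) A pivot on the support of $x$ yields an erasing residual with the same law. This residual is a function of $(x,y,\epsilon_z)$, and is independent of the vector of all noises other than $\epsilon_1,\dots,\epsilon_d,\epsilon_z$.*

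The proof is in Appendix A.1.

### 3.2 Consequence for the oracle

**Corollary 2.** *Suppose there is a pivot on the support of $x$. Let $x_j\notin\{x,z\}$ be an observed variable that is not a descendant of $x$ or $z$, and not a parent of $z$ or of a child of $x$. Then the oracle reports $(x,x_j)$ as a visible non-edge, even if $x_j\to x$ or the two have a hidden common cause.*

Indeed, $y$ and $\epsilon_z$ can be computed without $x_j$, so the residual of Lemma 1(b) lies in $\mathcal H_i(\{i,j\})$. It is independent of $x_j$, which belongs to $\mathcal H_j(\{i,j\})$.

## 4 POLYNOMIAL MECHANISMS

Let $\ell\equiv0$ and let the $\mu_c$ be real polynomials, not all constant. For $m\in\mathbb R^d$ define the *fibre polynomial*

$$\Delta_m(\theta)=\gcd\big(\mu_1(\theta)-m_1,\dots,\mu_d(\theta)-m_d\big).$$

Its roots are the complex parameter values that $\mu$ sends to the real point $m$. We say that $\Delta_m$ *factors* if it is a product of two nonconstant real polynomials.

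**Theorem 3 (Trichotomy).** *Let the children's noises be standard normal. Exactly one of the following holds.*

*(I) Every $\Delta_m$ has degree at most one. Then, for every $\nu>0$, $x$ is erased by a residual with Student's $t_\nu$ law.*

*(II) Some $\Delta_m$ has degree two, and none factors. Then $x$ is erasable, and every erasing residual has $E|h|=\infty$.*

*(III) Some $\Delta_m$ factors. Then $x$ is not erasable.*

The obstructions come from the positivity of the scale. Since $b>0$, the map $\theta\mapsto a+b\theta$ preserves $\mathbb H$. The pivot identity therefore continues from any interval to the closed half-plane, and two roots of one $\Delta_m$ there are contradictory (Appendix A.2).

The constructions start from a transport identity. Put

$$\mathcal T[F]=\int_0^\infty\!\!\int_{\mathbb R}e^{it(a+b\theta)}F(a,b)\,da\,db.$$

Let $\Phi(a,b)$ be smooth with integrable first derivatives. Suppose that $\Phi(\cdot,0)=q$ is a probability density and that $\int|\Phi|\,da\to0$ as $b\to\infty$. Integration by parts gives

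$$\mathcal T[-\partial_b\Phi]+\theta\,\mathcal T[\partial_a\Phi]=\hat q(t),\qquad \iint-\partial_b\Phi=1,\qquad \iint\partial_a\Phi=0. \tag{2}$$

So $-\partial_b\Phi+\theta\,\partial_a\Phi$ is a signed law for $(a,b)$ under which $a+b\theta$ has density $q$. A special case is the decomposition of the exponential law used by Gaver and Lewis (1980). The work lies in replacing $\theta$ by an unbiased surrogate built from $y$ while keeping the law nonnegative (Appendix A.3).

**Examples for Theorem 3.** All four mechanisms below are injective on $\mathbb R$.

| $\mu(\theta)$ | Deciding fibre | Erasable? |
|---|---|---|
| $(\theta^2,\ \theta^5+\theta)$ | all have degree at most one | yes, with a Student law |
| $(\theta^2,\ \theta^3+\theta)$ | $\Delta_{(-1,0)}=\theta^2+1$ | yes, but only with $E\lvert h\rvert=\infty$ |
| $(\theta^2,\ \theta^3)$ | $\Delta_{(0,0)}=\theta^2$ | no |
| $\theta^3+\theta$ | $\Delta_0=\theta(\theta^2+1)$ | no |

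For the first two rows, reduce modulo $\theta^2-m_1$. The second coordinate becomes $(m_1^2+1)\theta$ and $(m_1+1)\theta$, respectively. The second row is decided by the point $(-1,0)$, which the conditional mean of the children never approaches. For $d=1$, the theorem says that a single polynomial child erases its cause exactly when its mechanism is affine.

**Remark 1 (Why the scale matters).** If $g\equiv1$, the pivot identity reads $E_{\mu(\theta)}e^{ita}=e^{-it\theta}Ee^{ith}$. Both sides are entire in $\theta$, so taking $t$ small shows that $\mu$ is injective on $\mathbb C$. This fails in the first row at $\pm e^{i\pi/4}$ and in the second at $\pm i$. Hence no additive residual erases these two causes, although a location-scale residual does.

## 5 GENERIC FAILURE AND GENERIC VALIDITY

**Theorem 4 (Three children suffice).** *Let $\ell\equiv0$, let the $\mu_c$ be polynomials, and let the children's noises have all moments finite. If $\theta=\tau(\mu(\theta))$ for a real polynomial $\tau$, then for every $\nu>0$ a $t_\nu$ residual erases $x$. If $d\ge3$, such a $\tau$ exists for Lebesgue-almost every choice of coefficients, whatever the degrees $n_c\geq1$.*

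The residual need not be irregular. With two spare variables with Gaussian noise, its location and scale can be taken to be $C^\infty$ functions of $y$ and those noises. Both claims are proved in Appendix A.4.

For smooth mechanisms the typical answer is the opposite.

**Theorem 5 (Generic irreducibility).** *Let the children's noises be standard normal and let $d$ be arbitrary.*

*(a) For a comeagre set of $(\mu,\ell)\in C^\infty(\mathbb R,\mathbb R^{2d})$, the variable $x$ is not erasable, whatever the rest of the model.*

*(b) It is also not erasable if $(\mu,\ell)$ is real-analytic on $\mathbb R$ and bounded along a sequence $|\theta_n|\to\infty$.*

The topology is that of locally uniform convergence of all derivatives. Part (b) covers the RBF, tanh and softplus families of Anonymous (2027, Table 1), even when $x$ is confined to a short interval. It is the obstruction of Gleser and Hwang (1987) and Dufour (1997), carried by analytic continuation to values that $x$ need never take. The proof is in Appendix A.5.

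Gaussianity cannot be dropped from Theorem 5.

**Proposition 1 (Uniform noise).** *Suppose $x$ takes values in a compact interval $I$ and $\epsilon_1$ is uniform on $[-1,1]$. Suppose also that $\mu_1,\ell_1$ are $C^1$ and $(\mu_1+e^{\ell_1})'$ has no zero on $I$. Then for every $\nu>0$ a $t_\nu$ residual erases $x$.*

This condition on the mechanism is open. The proof is in Appendix A.6.

## 6 DISCUSSION AND LIMITATIONS

Neither nonlinearity nor non-Gaussianity guarantees residual irreducibility. At a parentless variable satisfying our assumptions, Gaussian children make it hold for generic smooth mechanisms, and Theorem 3 decides it for polynomial ones. At a variable with parents, erasure still refutes irreducibility, but non-erasability is weaker than the full assumption. We prove nothing about residual faithfulness, the other no-cancellation condition of LSNM-UV.

Our results concern the population oracle. Erasing residuals need not be regression fits, and a restricted function class may omit them. We do not classify polynomial mechanisms with nonconstant scale, and we do not know whether the spare variable can be removed.

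## A TECHNICAL APPENDICES

### A.1 Proof of Lemma 1

(a) Write $h=a+bx$ with $a=-f/g$ and $b=1/g$. Let $e'$ collect the noises of the proper ancestors of $x$. Let $e''$ collect all noises other than $e',\epsilon_i,\epsilon_1,\dots,\epsilon_d$. By (1) and induction along a topological order, every variable other than $x$ is a function of $(y,e',e'')$. Hence so is $(a,b)$.

For almost every value of $(e',\epsilon_i)$, the conditional law of $h$ equals its marginal law. Fix a value of $e'$ for which this holds for almost every $\epsilon_i$. Then $x$ is an increasing affine function of $\epsilon_i$. Integrating out $e''$ gives a kernel that is pivotal on a dense subset of an interval. The law of $y$ is continuous in $\theta$ in total variation, so the law of $a+b\theta$ is weakly continuous. The kernel is therefore pivotal on the whole interval.

(b) A Markov kernel into a Borel space can be realized as a measurable function of its input and an independent uniform variable (Kallenberg, 2002, Lemma 3.22). Since $\epsilon_z$ is atomless, we can realize $(a,b)$ as a function of $(y,\epsilon_z)$. Both arguments are functions of observed variables other than $x$, so $h=a+bx\in\mathcal H_i(\{i\})$. Conditioning on all noises other than $\epsilon_1,\dots,\epsilon_d,\epsilon_z$ fixes $x$ and leaves $h$ with the law of the pivot. □

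### A.2 Proof of Theorem 3: obstructions

Suppose $h$ erases $x$, and take the pivot of Lemma 1(a). Let $E_m$ denote expectation over $y\sim N(m,I_d)$ and the kernel. Extend it to $m\in\mathbb C^d$ by $E_m[F]=E_0[F\,e^{m\cdot y-m\cdot m/2}]$.

Let $\psi$ be bounded and continuous on $\overline{\mathbb H}$ and holomorphic on $\mathbb H$. Since $b>0$, the function $\theta\mapsto E_{\mu(\theta)}\psi(a+b\theta)$ is continuous on $\overline{\mathbb H}$ and holomorphic on $\mathbb H$. It is constant on a real interval, so Schwarz reflection gives

$$E_{\mu(\theta)}\psi(a+b\theta)=E\psi(h)\qquad\text{for all }\theta\in\overline{\mathbb H}. \tag{3}$$

Taking $\psi(v)=e^{itv}$ with $t>0$ shows that the kernel is a pivot on all of $\mathbb R$.

**Case III.** Every nonconstant real polynomial has a root in $\overline{\mathbb H}$. So some $\Delta_m$ has two roots $\theta_1,\theta_2\in\overline{\mathbb H}$, counted with multiplicity. Since $m$ is real, $E_m$ is an expectation under a probability measure. Put $v_j=a+b\theta_j$. There are four possibilities.

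*Distinct real roots.* The variables $v_1,v_2$ have the same law, while one is strictly larger than the other. Comparing $E_m\arctan v_j$ gives a contradiction.

*A double real root.* Here $\mu(\theta_1+s)=m+O(s^2)$, so the corresponding normal laws differ by $O(s^2)$ in total variation. Hence

$$E_m[\arctan(v_1+bs)-\arctan v_1]=O(s^2).$$

Divide by $s$ and let $s\downarrow0$. Fatou's lemma gives $E_m[b/(1+v_1^2)]\le0$, which is impossible.

For the remaining two possibilities use $\psi_r(v)=\log(v+i)-\log(v+ir)$ with $r\ge1$. The final step in each is the half-plane argument of Noshiro and Warschawski (see Duren, 1983).

*A double root in $\mathbb H$.* Differentiate (3) at $\theta_1$ and use $\mu'(\theta_1)=0$. This gives

$$E_m\frac{b}{v_1+i}=E_m\frac{b}{v_1+ir}.$$

Both integrands are bounded by $1/\operatorname{Im}\theta_1$, so the right side tends to zero as $r\to\infty$. The left side has strictly negative imaginary part, a contradiction.

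*Distinct roots with $\theta_2\in\mathbb H$.* Put $\Lambda_r=\log(v_2+ir)-\log(v_1+ir)$. By (3), $E_m[\Lambda_1-\Lambda_r]=0$. Also $\Lambda_r\to0$ pointwise and $|\operatorname{Im}\Lambda_r|\le\pi$.

We have $|v_2+ir|\ge b\operatorname{Im}\theta_2$ and $|v_2-v_1|=b|\theta_2-\theta_1|$. Therefore $|v_2+ir|\asymp|v_1+ir|+b$, and

$$\operatorname{Re}\Lambda_r=\log\Big(1+\frac b{|v_1+ir|}\Big)+O(1)$$

uniformly in $a,b,r$. The logarithm is nonnegative and decreases in $r$. Thus $\operatorname{Re}(\Lambda_1-\Lambda_r)$ is uniformly bounded below, and Fatou's lemma shows that $\operatorname{Re}\Lambda_1$ is integrable. Since $|\Lambda_r|\le\operatorname{Re}\Lambda_1+C$, dominated convergence gives $E_m\Lambda_1=0$. However,

$$\frac{\Lambda_1}{\theta_2-\theta_1}=\int_0^1\frac{b\,ds}{(1-s)v_1+sv_2+i}$$

has strictly negative imaginary part. This proves (III).

**Case II: no finite mean.** Some real $m$ equals $\mu(\zeta)$ with $\zeta\in\mathbb H$. By (3), $|Ee^{ith}|\le E_me^{-tb\operatorname{Im}\zeta}$ for $t>0$. Fatou's lemma gives

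$$\liminf_{t\downarrow0}\frac{1-|Ee^{ith}|}{t}\ \ge\ \operatorname{Im}\zeta\cdot E_mb>0.$$

If $E|h|$ were finite, then $Ee^{ith}=1+itEh+o(t)$ and the limit would be zero. □

### A.3 Proof of Theorem 3: constructions

By Lemma 1(b) it suffices to construct pivots on $\mathbb R$.

**Notation.** The operators $M_c=y_c-\partial/\partial y_c$ commute. For a polynomial $T$ and smooth functions $u,F$ with polynomially bounded derivatives, Gaussian integration by parts and the Leibniz rule give

$$E_m[T(M)F]=T(m)\,E_mF, \tag{4}$$

$$T(M)[uF]=\sum_\gamma\frac{(-1)^{|\gamma|}}{\gamma!}\,\big((\partial^\gamma T)(M)u\big)\,\partial_y^\gamma F. \tag{5}$$

Say that a real function $\kappa(y,a,b)$ on $\mathbb R^d\times\mathbb R\times[0,\infty)$ *replaces* $\omega(y,a)$ if:

- $\iint|\kappa|\,da\,db$ is bounded in $y$, and $\iint\kappa\,da\,db=\int\omega\,da$ for each $y$;
- $E_{\mu(\theta)}\mathcal T[\kappa]=E_{\mu(\theta)}\int e^{ita}\omega\,da$ for all $t>0$ and $\theta\in\mathbb R$.

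A nonnegative $\kappa$ that replaces $q(a)$ is the density of a pivot with law $q$. The next lemma shows that it is enough to replace part of this mass.

#### A.3.1 Three lemmas

**Lemma 6 (Completion).** *Let $q$ be a smooth probability density and $w(y)$ a smooth bounded function. If a continuous, strictly positive $\kappa_0$ replaces $wq$, then there is a pivot on $\mathbb R$ with law $q$.*

*Proof.* Scale $\kappa_0$ and $w$ so that $w\le1$. Write $(1-w)q=\sum_{j\ge1}\omega_j$, with each $\omega_j$ smooth, nonnegative and compactly supported.

Suppose $\mu_1$ is nonconstant. The polynomial $(\mu_1(\theta)-m_1)(\mu_1(-\theta)-m_1)$ is even in $\theta$. A constant multiple of it therefore has the form

$$\chi(\theta,m)=\theta^n+\sum_{k\le n-2}\chi_k(m)\theta^k,\qquad \chi(\theta,\mu(\theta))=0.$$

For $s\in(0,1)$, let $\rho_0(b)$ solve $\rho_0^{(n-1)}=-e^{-b/s}$ with $\rho_0^{(k)}(0)=0$ for $k\le n-2$. Multiply $\rho_0$ by a fixed nonnegative smooth cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and call the result $\rho$. Then

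$$|\rho^{(k)}|\le Cs\quad(k\le n-2),\qquad \rho^{(n)}\ge-Cs,\qquad \int_0^\infty\rho^{(n)}=1.$$

Define

$$\kappa_j=\omega_j\,\rho^{(n)}+\sum_{k\le n-2}\big(\chi_k(M)\,\partial_a^{\,n-k}\omega_j\big)\rho^{(k)}.$$

Its mass at $y$ is $\int\omega_j\,da$. Integrate by parts in $a$ and $b$; the only boundary term comes from $\rho^{(n-1)}(0)=-1$. With (4), this gives

$$E_m\mathcal T[\kappa_j]=\Big(1+(-it)^n\chi(\theta,m)\int_0^\infty e^{itb\theta}\rho\,db\Big)\,E_m\!\int e^{ita}\omega_j\,da.$$

So $\kappa_j$ replaces $\omega_j$.

Moreover $\kappa_j\ge-C_js$, and its support lies in a compact set that does not depend on $s$. Choose $s=s_j$ so small that $\kappa_j+2^{-j}\kappa_0\ge0$. The sum $\sum_j(\kappa_j+2^{-j}\kappa_0)$ is nonnegative and has mass one for each $y$. By dominated convergence it replaces $q$. □

Call a real polynomial $P$ *elliptic* if $P(m)\ge c_0\langle m\rangle^{\deg P}$ on $\mathbb R^d$ for some $c_0>0$.

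**Lemma 7 (Relations).** *In Case I there are an elliptic $P$ and a real polynomial $R$ with $P(\mu(\theta))\,\theta=R(\mu(\theta))$.*

*In Case II there are $\zeta_1,\dots,\zeta_{n_0}\in\mathbb H$ with the following property. For every $\varepsilon>0$ there are an elliptic $P$ and complex polynomials $R,\beta_k$ such that*

$$P(\mu)\,\theta-R(\mu)+\sum_{k}\frac{\beta_k(\mu)}{\theta-\bar\zeta_k}=0,\qquad |\beta_k(m)|\le\frac{\varepsilon P(m)}{\langle m\rangle}\quad\text{on }\mathbb R^d, \tag{6}$$

*where $\mu=\mu(\theta)$.*

*Proof.* Let $\mathbb R[m]$ act on $\mathbb R[\theta]$ through $m=\mu(\theta)$. This module is finitely generated, because some $\mu_c$ is nonconstant. Put

$$\mathcal N_1=\mathbb R[\theta]/\mathbb R[\mu],\qquad \mathcal N_2=\mathbb R[\theta]/(\mathbb R[\mu]+\theta\,\mathbb R[\mu]).$$

The fibre of $\mathcal N_j$ at a real point $m$ is $\mathbb R[\theta]$ modulo $\Delta_m$ and the polynomials of degree less than $j$. It vanishes exactly when $\deg\Delta_m\le j$. By Nakayama's lemma, this happens exactly when some element of the annihilator of $\mathcal N_j$ is nonzero at $m$. Let $P_j\ge0$ be the sum of squares of a finite set of generators of that annihilator. Its real zeros are the $m$ with $\deg\Delta_m>j$.

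For real $\theta_0$, the polynomial $\Delta_{\mu(\theta_0)}$ has a real root and does not factor, so it is linear. Thus $P_1\circ\mu\not\equiv0$. Being a quotient of $\mathbb R[\theta]/(P_1\circ\mu)$, the space $\mathcal N_1$ is finite-dimensional. It is therefore annihilated by monic polynomials $\pi_c(m_c)$ of any sufficiently large common degree. In particular, only finitely many $m$ have $\deg\Delta_m>1$.

Add $\sum_c\pi_c(m_c)^2$ to $P_1$. The real zeros are unchanged, and now $P_1\asymp|m|^n$ at infinity, where $n=\deg P_1$ is as large as we wish. Since $P_1$ annihilates $\mathcal N_1$, we have

$$P_1(\mu)\,\theta-R_1(\mu)=0$$

for a real polynomial $R_1$. In Case I, $P_1$ has no real zero and we are done.

In Case II, list the real zeros of $P_1$ as $m^k=\mu(\zeta_k)=\mu(\bar\zeta_k)$ with $\zeta_k\in\mathbb H$. Here $P_2>0$ everywhere, and there is a relation $\chi(\theta,m)=P_2(m)\theta^2+T_1(m)\theta+T_0(m)$ with $\chi(\theta,\mu(\theta))\equiv0$. Division gives

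$$\frac{\chi(\theta,m)}{\theta-\bar\zeta_k}=P_2\,\theta+(T_1+\bar\zeta_kP_2)+\frac{\chi(\bar\zeta_k,m)}{\theta-\bar\zeta_k}.$$

Multiply by $e_k(m)=\prod_{j\ne k}|m-m^j|^2$, sum over $k$, and add $\lambda(P_1\theta-R_1)$ with $\lambda>0$. This gives the identity in (6), with

$$P=\lambda P_1+P_2\sum_ke_k,\qquad \beta_k=e_k\,\chi(\bar\zeta_k,\cdot).$$

Take $n$ larger than the degrees of $P_2\sum_ke_k$ and of every $\beta_k$. Since $P_2\sum_ke_k>0$, the polynomial $P$ is elliptic. Each $\beta_k$ vanishes at every $m^j$, so $\langle m\rangle|\beta_k|/P\le\varepsilon$ near these points, uniformly in $\lambda$. Elsewhere the ratio is at most $C/\lambda$. Take $\lambda$ large. □

**Lemma 8 (Weights).** *For $\delta\in(0,1]$ let $u(y)=\exp(|y|^2/2-\delta\sum_cy_c^4)$ and $\xi_c=4\delta y_c^3$. For every polynomial $T$,*

$$|T(M)u-T(\xi)\,u|\le C_T\,\delta^{1/3}\langle\xi\rangle^{\deg T}u. \tag{7}$$

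*Consequently, for elliptic $P$ and small $\delta$, the function $w=P(M)u=(1+O(\delta^{1/3}))P(\xi)u$ is positive and Schwartz, and*

$$|T(M)u|\le C\langle\xi\rangle^{\deg T-\deg P}\,w. \tag{8}$$

*Proof.* We have $M_cF=-e^{|y|^2/2}\partial_c(e^{-|y|^2/2}F)$. In one variable, induction on $j$ gives

$$(-\partial)^je^{-\delta y^4}=e^{-\delta y^4}\sum_{0\le l\le3j/4}c_{jl}\,\delta^{l/3}(\delta^{1/3}y)^{3j-4l},\qquad c_{j0}=4^j,$$

with constants $c_{jl}$ independent of $\delta$. Multiplying over coordinates and summing over monomials gives (7). Ellipticity gives the rest. □

In both cases below we fix an integer $N$ with $2N\ge3\deg R+2$, and put

$$W(y)=(L^2+|y|^2)^N,\qquad L\ge2.$$

The number $L$ is chosen last, and no constant $C$ depends on it. Since $\langle\xi\rangle\le C\langle y\rangle^3$, (8) gives

$$|(\partial^\gamma P)(M)u|\le Cw,\qquad |(\partial^\gamma R)(M)u|\le CwW/L^2. \tag{9}$$

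Also $|\partial^\gamma W|\le C_\gamma W/L^{|\gamma|}$. Let $F$ depend on $y$ only through $W$, and write $F\prec B$ if $|W^j\partial_W^jF|\le C_jB$ for all $j\ge0$. The chain rule gives

$$F\prec B\quad\Longrightarrow\quad|\partial_y^\gamma F|\le C_\gamma B/L\quad\text{for }\gamma\ne0. \tag{10}$$

#### A.3.2 Case I

Let $q$ be the $t_\nu$ density, and define

$$\Phi=c_\nu\big(\sqrt{\nu+a^2}+bW\big)^{-\nu-1},\qquad\Gamma=-\partial_b\Phi>0, \tag{11}$$

with $c_\nu$ chosen so that $\Phi|_{b=0}=q$. Direct differentiation gives $\Gamma\prec\Gamma$ and $\partial_a\Phi\prec\Gamma/W$. With $P,R$ from Lemma 7 and $u,w$ from Lemma 8, set

$$\kappa_0=P(M)[u\Gamma]+R(M)[u\,\partial_a\Phi].$$

By (5), (9) and (10), $|\kappa_0-w\Gamma|\le Cw\Gamma/L$. So $\kappa_0>0$ for large $L$. The same bounds allow $y$-derivatives to pass through integrals in $(a,b)$.

By (2), the mass of $\kappa_0$ at $y$ is $P(M)u=w$. At $m=\mu(\theta)$ we have $R(m)=\theta P(m)$, so (4) and (2) give

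$$E_m\mathcal T[\kappa_0]=P(m)\,E_m\big[u\,(\mathcal T[\Gamma]+\theta\,\mathcal T[\partial_a\Phi])\big]=\hat q(t)\,E_mw.$$

Thus $\kappa_0$ replaces $wq$, and Lemma 6 applies. □

#### A.3.3 Case II

The relation (6) has complex coefficients, so we build $\kappa_0$ from its Fourier transform in $a$ at $t\ge0$. Let $\alpha=1/L$ and $r=1+bW$, and put

$$\sigma(t,b)=\int_r^\infty s^{-1-\alpha}e^{-ts}\,ds.$$

Then $\alpha\sigma(t,0)=\hat q(t)$, where $q$ is a mixture of centred Cauchy densities with scales at least one. In particular, $q$ is smooth. Define

$$j_0=-\partial_b\sigma,\qquad j_1=-it\sigma,\qquad j_{2,k}=t^2\int_0^be^{-it(b-b')\bar\zeta_k}\,\sigma(t,b')\,db',$$

$$\hat\kappa=P(M)[uj_0]+R(M)[uj_1]+\sum_k\beta_k(M)[uj_{2,k}],\qquad \kappa_0=\frac1\pi\operatorname{Re}\int_0^\infty e^{-ita}\hat\kappa\,dt.$$

*Step 1: Bounds.* Write $J_\bullet=\int_0^\infty e^{-ita}j_\bullet\,dt$ and $r'=1+b'W$. Then

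$$\Gamma:=\operatorname{Re}J_0=\frac{Wr^{-\alpha}}{r^2+a^2},\qquad J_1=-i\int_r^\infty\frac{s^{-1-\alpha}\,ds}{(s+ia)^2},$$

$$J_{2,k}=2\int_0^b\!\!\int_{r'}^\infty\frac{s^{-1-\alpha}\,ds\,db'}{\big(s+ia+i(b-b')\bar\zeta_k\big)^3}.$$

Since $|s+ia|^2\ge r^2+a^2$ for $s\ge r$, we have $|J_1|\le L\Gamma/W$.

In the last integral, the base of the denominator has real part $s+(b-b')\operatorname{Im}\zeta_k$ and imaginary part $a+(b-b')\operatorname{Re}\zeta_k$. Also $b'\le s/W\le s$. Its modulus is therefore at least a constant times $s+b+|a|$. Integrating first in $b'$, and using $\alpha\le\frac12$, gives

$$|J_{2,k}|\le\frac CW\int_1^\infty\frac{s^{-\alpha}\,ds}{(s+b+|a|)^3}\le\frac{C'}{W(1+b+|a|)^{2+\alpha}}\le C_*W^\alpha\Gamma.$$

The last step uses $W(1+b+|a|)\ge r+|a|$. The constant $C_*$ depends only on the $\zeta_k$.

To treat derivatives, substitute $s=r's'$ with $s'\ge1$ in $J_{2,k}$. The integrand then depends on $W$ only through $r'^{-\alpha}(r's'+v)^{-3}$, where $\operatorname{Re}v\ge0$. The operator $W^j\partial_W^j=(r'-1)^j\partial_{r'}^j$ multiplies the modulus of this expression by at most $C_j$. The same argument applies to $J_1$ and to $\Gamma=Wr^{-\alpha}(r+ia)^{-1}(r-ia)^{-1}$. Hence

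$$\Gamma\prec\Gamma,\qquad J_1\prec L\Gamma/W,\qquad J_{2,k}\prec W^\alpha\Gamma.$$

*Step 2: Positivity.* Choose $\varepsilon=1/(8n_0C_*)$, and then the relation (6). Note that $\deg\beta_k<\deg P$. By (7) and (8), we can choose $\delta$ so small that

$$|\beta_k(M)u|\le2\varepsilon w/\langle\xi\rangle,\qquad|(\partial^\gamma\beta_k)(M)u|\le Cw/\langle\xi\rangle.$$

With $\delta$ fixed, $\langle y\rangle\le C\langle\xi\rangle$. So for large $L$,

$$W^\alpha\le(L\langle y\rangle)^{2N/L}\le2\langle\xi\rangle.$$

Since $P$ is real, the first term of $\pi\kappa_0$ is $P(M)[u\Gamma]$. Now (5), (9) and (10) give

$$|\pi\kappa_0-w\Gamma|\le(4\varepsilon n_0C_*+C/L)\,w\Gamma=(\tfrac12+C/L)\,w\Gamma.$$

For large $L$, the function $\kappa_0$ is thus positive and at most $w\Gamma$. It is continuous by dominated convergence.

*Step 3: Replacement.* Fix $(y,b)$. As a function of $t\geq0$, $\hat\kappa$ is continuous, decays exponentially, and is real at $t=0$. Since $\kappa_0$ is integrable in $a$, Fourier inversion gives $\int e^{ita}\kappa_0\,da=\hat\kappa$ for all $t\ge0$. Setting $t=0$ and integrating in $b$ shows that $\kappa_0$ has mass $w/\alpha$.

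For $t>0$, the functions $j_\bullet$ and their $y$-derivatives decay exponentially in $b$, uniformly in $y$. Put $\Sigma=\int_0^\infty e^{itb\theta}\sigma\,db$. The integrals of $j_0$, $j_1$ and $j_{2,k}$ against $e^{itb\theta}db$ are, respectively,

$$\sigma(t,0)+it\theta\Sigma,\qquad-it\Sigma,\qquad\frac{it\Sigma}{\theta-\bar\zeta_k}.$$

By (4),

$$E_m\mathcal T[\kappa_0]=\sigma(t,0)\,E_mw+it\,E_m[u\Sigma]\Big(P(m)\theta-R(m)+\sum_k\frac{\beta_k(m)}{\theta-\bar\zeta_k}\Big).$$

The bracket vanishes at $m=\mu(\theta)$. Thus $\kappa_0$ replaces $(w/\alpha)q$, and Lemma 6 completes the proof of Theorem 3. □

### A.4 Proof of Theorem 4

*Step 1: An unbiased surrogate for $\tau$.* Write $\mathcal EF(m)=EF(m+\epsilon)$, where $\epsilon=(\epsilon_1,\dots,\epsilon_d)$. The characteristic function of $\epsilon$ is smooth and has no zero on some closed ball about the origin. So $\mathcal E$ is a bijection of the real Schwartz functions whose Fourier transforms are supported in that ball.

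Let $\varphi$ be a probability density in this class, and define $\varphi_\gamma$ in the class by $\mathcal E\varphi_\gamma(m)=m^\gamma\mathcal E\varphi(m)/\gamma!$. For $F$ of polynomial growth put

$$\mathcal DF=\sum_\gamma\varphi_\gamma*(F\,\partial^\gamma\tau).$$

Taylor's formula $\tau(m)=\sum_\gamma(m-v)^\gamma\partial^\gamma\tau(v)/\gamma!$ gives

$$\mathcal E\mathcal DF(m)=\tau(m)\,\mathcal E(\varphi*F)(m). \tag{12}$$

*Step 2: The kernel.* Take $\Phi,\Gamma$ from (11), now with $W=L\langle y\rangle^{\deg\tau}$. Set

$$\kappa=\varphi*\Gamma+\mathcal D\,\partial_a\Phi,$$

with convolutions in $y$. By Peetre's inequality, $\Gamma(y-v,a,b)/\Gamma(y,a,b)$ lies between $(2\langle v\rangle)^{-k}$ and $(2\langle v\rangle)^k$, where $k=(\nu+3)\deg\tau$. Also $|\partial_a\Phi\,\partial^\gamma\tau|\le C\Gamma/L$. Hence

$$\varphi*\Gamma\ge\Gamma/C,\qquad|\mathcal D\,\partial_a\Phi|\le C\Gamma/L,$$

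with $C$ independent of $L$. So $\kappa>0$ for large $L$. By (2), its mass is $\varphi*1=1$. By (12) and (2), $\mathcal E\mathcal T[\kappa](\mu(\theta))=\hat q(t)$. Thus $\kappa$ is a pivot with law $t_\nu$.

The distribution functions of $a$ given $y$, and of $b$ given $(y,a)$, are smooth in all arguments, because $y$ enters through convolutions with Schwartz functions. Since $\kappa>0$, their quantile functions are smooth too. Driving each with one spare Gaussian noise gives the smooth residual mentioned after the theorem.

*Step 3: Genericity.* Consider complex tuples $\mu$ with $\deg\mu_c\le n_c$. If some complex fibre polynomial has degree at least two, then $\mu_c=m_c+\chi\pi_c$, with $\chi$ a monic quadratic and $\deg\pi_c\le n_c-2$. These tuples are parametrized polynomially by $2+\sum_cn_c$ numbers, inside a space of dimension $d+\sum_cn_c$. For $d\ge3$ they lie in a proper algebraic subset, whose real points are Lebesgue-null.

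For any other nonconstant $\mu$, every fibre of the finitely generated module $\mathbb C[\theta]/\mathbb C[\mu]$ vanishes. By the Nullstellensatz and Nakayama's lemma, the module is zero. So $\theta=\tau(\mu)$ for some polynomial $\tau$. When $\mu$ is real, we may replace the coefficients of $\tau$ by their real parts. □

### A.5 Proof of Theorem 5

In this proof $m\in\mathbb R^{2d}$ collects the means and log-scales of $y$, and $m(\theta)=(\mu(\theta),\ell(\theta))$. About any real $m_0$, the density of $y$ extends to a bounded holomorphic $L^1$-valued function on the polydisc $|m-m_0|_\infty<\frac12$. This is because $\operatorname{Re}e^{-2\ell_c}$ stays bounded away from zero there.

By Lemma 1(a), erasure gives a pivot on an interval. On that interval $H(\theta,m(\theta))=0$, where

$$H(\theta,m)=E_m\frac1{a+b\theta+i}-c_0,\qquad c_0=E\frac1{h+i}.$$

We have $c_0\ne0$, since its imaginary part is negative. For real $m$, dominated convergence gives $H(\theta,m)\to-c_0$ as $\theta\to\infty$ in $\overline{\mathbb H}$.

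(b) If $m(\cdot)$ is real-analytic, then $H(\theta,m(\theta))$ is holomorphic in the upper half of a neighbourhood of $\mathbb R$ and continuous up to $\mathbb R$. By reflection it vanishes on all of $\mathbb R$. Pass to a subsequence along which $m(\theta_n)$ converges. The laws of $y$ then converge in total variation, so $H(\theta_n,m(\theta_n))\to-c_0$, a contradiction.

(a) We use three standard facts about the space $H^\infty$ of bounded holomorphic functions on $\mathbb H$ (Garnett, 1981). Its closed balls are weak-* compact in $L^\infty(\mathbb R)$. Evaluation at a point of $\mathbb H$ is weak-* continuous. A bounded holomorphic function on a rectangle vanishes identically if its boundary values vanish almost everywhere on a segment.

Fix a compact rational interval $I$, rational points $m_0\in\mathbb R^{2d}$ and $\zeta\in\mathbb H$, and an integer $n$. Let $\mathcal C$ be the set of smooth curves with $|m(\theta)-m_0|_\infty\le\frac14$ on $I$ for which there are $h_\gamma\in H^\infty$ satisfying

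$$\|h_\gamma\|_\infty\le n,\qquad h_0(\zeta)=1,\qquad\sum_\gamma h_\gamma(\theta)\big(2(m(\theta)-m_0)\big)^\gamma=0\quad\text{a.e. on }I. \tag{13}$$

Every curve that admits a pivot lies in one of these countably many sets. To see this, expand $H$ about a suitable $m_0$, apply Cauchy's estimates, and normalize using $H(\cdot,m_0)\not\equiv0$.

Each $\mathcal C$ is closed. Along a convergent sequence of curves, take weak-* limits of all the $h_\gamma$ by a diagonal argument. The $\gamma$-th term in (13) is bounded by $n2^{-|\gamma|}$, so (13) passes to the limit.

It remains to show that $\mathcal C$ has empty interior. Suppose it contains a nonempty open set, and take a polynomial curve $m^*$ in that set. Choose smooth bumps $\beta_k$ with disjoint supports in $I$, with $\beta_k=1$ on an interval $I_k$. Let $e_k$ run through a countable dense subset of the real sphere $|e|_\infty=1$, taking each value infinitely often. If $\varepsilon_k\in(0,\frac18)$ tends to zero fast enough, the curve

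$$m=m^*+\sum_k\varepsilon_k\beta_ke_k$$

is smooth and lies in the open set. Let $\tilde H(\theta,m)$ be its series from (13).

For a thin rectangle $\Omega\subset\mathbb H$ with base $I$, the function $G(\theta,e)=\tilde H(\theta,m^*(\theta)+e)$ is bounded and holomorphic on $\Omega\times\{|e|_\infty<\frac18\}$. The function $G(\cdot,\varepsilon_ke_k)$ has zero boundary values almost everywhere on $I_k$, so it vanishes on $\Omega$.

For fixed $\theta$, the zeros of $G(\theta,\cdot)$ therefore accumulate at the origin along each line in a dense set of real directions. Hence $G(\theta,\cdot)$ vanishes on a real neighbourhood of the origin, and so identically. Then $\tilde H$ vanishes on an open set, which forces $h_0\equiv0$. This contradicts $h_0(\zeta)=1$. □

### A.6 Proof of Proposition 1

We first construct a bounded unbiased estimator of $\theta$. Write $\sigma=e^{\ell_1}$ and use $v=\mu_1(\theta)+\sigma(\theta)$ as a coordinate on $I$. Extend $\sigma$ and $\rho=2\sigma\theta$ to Lipschitz functions of $v\in\mathbb R$, with $\inf\sigma>0$ and $\rho=0$ on a left half-line. Put

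$$\Lambda(v)=v-2\sigma(v),\qquad V(v)=\sum_{k\ge0}\rho(\Lambda^k(v)),$$

where $\Lambda^k$ is the $k$-th iterate. On each bounded set only finitely many terms are nonzero. So $V$ is locally Lipschitz, and $V(v)-V(\Lambda(v))=\rho(v)$.

Let $\hat\theta=V'$ on the compact range of $y_1$, and let $\hat\theta=0$ elsewhere. This function is bounded, and for $\theta\in I$,

$$E\,\hat\theta(y_1)=\frac{V(\mu_1+\sigma)-V(\mu_1-\sigma)}{2\sigma}=\theta.$$

Let $q$ be the $t_\nu$ density, for which $q'/q$ is bounded. For large $L$,

$$\kappa(y,a,b)=e^{-Lb}\big(Lq(a)+\hat\theta(y_1)\,q'(a)\big)$$

is a probability density in $(a,b)$. By (2) with $\Phi=q(a)e^{-Lb}$, it is a pivot on $I$ with law $q$. Lemma 1(b) gives the erasing residual. □
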